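\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Two-Trace Proof of the Spectrum-Revealing Cholesky Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao and Gu bounded the error and the singular values of a partial Cholesky factorization that passes two pivot tests. We give a short proof of their theorem from the max-min formula for eigenvalues. Their bounds hold for every choice of pivots if the constant $\tau$ is taken to be a product of two traces, and the tests merely bound the diagonal entries in these traces. The proof uses one inverse and one constant, where the earlier argument uses two of each. It also lowers their bound $g(n-k)(k+1)$ on $\tau$ to $(n-k)(gk+1)$, which we show is optimal.
\end{abstract}

\section{Introduction}

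\subsection{Kernel matrices and spectrum-revealing factorizations}

A large kernel matrix $A$ is often replaced by a product $LL^T$, where $L$ comes from $k$ steps of pivoted Cholesky factorization. One then wants the error to be comparable to $\lambda_{k+1}(A)$, and the squared singular values of $L$ to be close to the leading eigenvalues of $A$. Xiao and Gu \cite[Theorem~1]{XG} gave two tests on the pivots that guarantee both properties. They call a factorization that passes the tests \emph{spectrum-revealing}.

\subsection{Earlier proofs and related bounds}

The arXiv version of \cite{XG} states the theorem without proof. The simplest earlier argument we know is the one given for the corresponding QR factorization by Xiao, Gu and Langou \cite[Section~IV]{XGL}, which is reused in \cite{FXG}. It starts from Weyl's inequality, estimates the residual twice, against $\lambda_{k+1}(A)$ and against $\sigma_k^2(L)$, and combines the results. Xiao's dissertation \cite{Xiao} also concerns these factorizations; we have not seen its text.

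Residual bounds of this type go back to Hong and Pan \cite{HP} and to Chandrasekaran and Ipsen \cite{CI}. The analysis of the hybrid pivoting algorithms in \cite{CI} already compares the residual with the smallest singular value of the leading block of order $k+1$. The strong rank-revealing and local maximum volume bounds of \cite{GE,GM,DGTY} assume control of every exchange of a pivot with a non-pivot. The tests of \cite{XG} examine exchanges with only one non-pivot.

\subsection{A product of two traces}

We take $\tau$ to be the trace of the Schur complement times the trace of the inverse of the leading block of order $k+1$. Each trace has been used before. The first is the error measure of Harbrecht, Peters and Schneider \cite{HPS}. The second appears in the entrywise error bounds of de Hoog and Hegland \cite{dHH} and of Ullrich \cite{U}. From \cite{XGL} we keep two ideas: the use of Weyl's inequality, and the substitution of a crude singular value bound back into it.

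\subsection{Our Contributions}

\textbf{A shorter proof:} We obtain all four inequalities of \cite[Theorem~1]{XG} from two estimates on quadratic forms. The second residual estimate of \cite{XGL} is not needed.

\textbf{An explicit constant:} The inequalities hold for arbitrary pivots, with a value of $\tau$ that can be computed without knowing any eigenvalue.

\textbf{The exact worst case:} Under the tests of \cite{XG}, the best possible bound on $\tau$ is $(n-k)(gk+1)$.

\subsection{Paper Summary}

Section~\ref{sec:setup} fixes notation and recalls the one result that we quote. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:compare} compares the proof with that of \cite{XGL} and determines the optimal constant. Section~\ref{sec:conclusion} sums up.

\section{The Setup and Background}\label{sec:setup}

\subsection{Notation}

Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order. As in \cite{XG}, we write $\|X\|_{\max}=\max_{i,j}|X_{ij}|$ and $\|X\|_{2,1}=\max_i\|Xe_i\|_2$, where the $e_i$ are the coordinate vectors. We put $V_j=\operatorname{span}\{e_1,\dots,e_j\}\subseteq\mathbb{R}^n$.

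\subsection{Partial Cholesky factorization}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite, let $\Pi$ be a permutation matrix, and let $1\le k<n$. After $k$ Cholesky steps,
\begin{equation}\label{eq:chol}
\Pi^TA\Pi=LL^T+\begin{pmatrix}0&0\\0&S\end{pmatrix},
\qquad
L=\begin{pmatrix}L_{11}\\ \ell^T\\ L_{21}\end{pmatrix},
\end{equation}
with $L_{11}\in\mathbb{R}^{k\times k}$ nonsingular and $\ell\in\mathbb{R}^k$. The Schur complement $S$ has order $n-k$. It is positive definite: any $y\ne0$ can be completed by $k$ leading entries to a vector $x$ with $L^Tx=0$, and then $y^TSy=x^T\Pi^TA\Pi x>0$. Set
\[
\alpha=S_{11},\qquad
\widehat L=\begin{pmatrix}L_{11}&0\\ \ell^T&\sqrt{\alpha}\end{pmatrix},
\qquad H=\widehat L\widehat L^T .
\]
By (\ref{eq:chol}), $H$ is the leading block of order $k+1$ in $\Pi^TA\Pi$. For a given $g>1$, the two tests of \cite{XG} are
\begin{equation}\label{eq:tests}
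\|S\|_{\max}=\alpha,\qquad \|\widehat L^{-1}\|_{2,1}^2\le g/\alpha .
\end{equation}

\subsection{The max-min formula}

The Courant--Fischer theorem \cite[Section~4.2]{HJ} says that every real symmetric matrix $X$ satisfies
\begin{equation}\label{eq:CF}
\lambda_j(X)=\max_{\dim V=j}\ \min_{x\in V,\ \|x\|_2=1}x^TXx .
\end{equation}

\section{New proof and main results}\label{sec:main}

\subsection{The spectrum-revealing bounds}

The following is \cite[Theorem~1]{XG}, with an explicit $\tau$ and with the tests needed only in the last sentence.

\begin{thm}\label{thm:main}
For any factorization (\ref{eq:chol}), let
\[
\tau=\tr(S)\,\tr(H^{-1}).
\]
Then
\begin{equation}\label{eq:err}
\lambda_{k+1}(A)\le\|\Pi^TA\Pi-LL^T\|_2\le\tau\,\lambda_{k+1}(A),
\end{equation}
and for $1\le j\le k$,
\begin{equation}\label{eq:sv}
\lambda_j(A)\ge\sigma_j^2(L)\ge
\frac{\lambda_j(A)}{1+\tau\min\left\{1,(1+\tau)\frac{\lambda_{k+1}(A)}{\lambda_j(A)}\right\}} .
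\end{equation}
If (\ref{eq:tests}) holds, then $\tau\le g(n-k)(k+1)$.
\end{thm}

\begin{proof}
Write $B=\Pi^TA\Pi$, $M=LL^T$ and $\mu=1/\tr(H^{-1})$. No eigenvalue of $S$ or of $H^{-1}$ exceeds the trace of that matrix. So $\varepsilon:=\|B-M\|_2\le\tr(S)=\tau\mu$, and unit vectors $x$ satisfy
\begin{align*}
0\le x^TBx-x^TMx&\le\varepsilon &&(x\in\mathbb{R}^n),\\
x^TBx&\ge\mu &&(x\in V_{k+1}).
\end{align*}
On the subspace $V_k$ of $V_{k+1}$ we have $x^TMx=x^TBx$. Hence (\ref{eq:CF}) turns these two lines into
\begin{gather}
0\le\lambda_j(A)-\lambda_j(M)\le\varepsilon\qquad(1\le j\le n),\label{eq:gap}\\
\lambda_{k+1}(A)\ge\mu,\qquad\lambda_k(M)\ge\mu.\label{eq:floor}
\end{gather}

For $j=k+1$ we have $\lambda_j(M)=0$, so
$\lambda_{k+1}(A)\le\varepsilon\le\tau\mu\le\tau\lambda_{k+1}(A)$. This is (\ref{eq:err}).

For $j\le k$ we have $\lambda_j(M)=\sigma_j^2(L)$. With $\theta=\mu/\sigma_j^2(L)$, (\ref{eq:gap}) gives
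\begin{equation}\label{eq:theta}
\lambda_j(A)\ge\sigma_j^2(L)\ge\frac{\lambda_j(A)}{1+\tau\theta}.
\end{equation}
By (\ref{eq:floor}), $\theta\le1$. Thus $\sigma_j^2(L)\ge\lambda_j(A)/(1+\tau)$, and since $\mu\le\lambda_{k+1}(A)$, also $\theta\le(1+\tau)\lambda_{k+1}(A)/\lambda_j(A)$. These two bounds on $\theta$ turn (\ref{eq:theta}) into (\ref{eq:sv}).

Finally, under (\ref{eq:tests}) the $n-k$ diagonal entries of $S$ are at most $\alpha$, and the $k+1$ diagonal entries $\|\widehat L^{-1}e_i\|_2^2$ of $H^{-1}$ are at most $g/\alpha$. So $\tau\le g(n-k)(k+1)$.
\end{proof}

\subsection{Consequences of the proof}

\noindent Remarks:

\noindent(1) The proof applies unchanged to a positive semidefinite $A$, provided that $H$ is nonsingular.

\noindent(2) The next pivot need not be the largest one. If the first test is relaxed to $\|S\|_{\max}\le h\alpha$, then the last paragraph of the proof gives $\tau\le hg(n-k)(k+1)$.

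\noindent(3) The bounds for truncated factors in \cite[Remark~(4)]{XG} follow too. Let $L_r$ be the SVD truncation of $L$ to rank $r<k$. Its first $r$ singular values are those of $L$, so they obey (\ref{eq:sv}). The error $\|B-L_rL_r^T\|_2$ is at least $\lambda_{r+1}(A)$ by (\ref{eq:CF}). By the triangle inequality it is at most
\[
\sigma_{r+1}^2(L)+\varepsilon\le\lambda_{r+1}(A)+\tau\lambda_{k+1}(A).
\]

\noindent\textbf{Complexity analysis:} Since
\[
\tau=\left(\tr(A)-\|L\|_F^2\right)\|\widehat L^{-1}\|_F^2 ,
\]
the constant can be evaluated in $O(nk+k^3)$ operations from $L$ and the diagonal of $\Pi^TA\Pi$, without forming $S$. Theorem~\ref{thm:main} therefore gives a computable guarantee for the output of any pivoting rule.

\section{Comparison and a worst-case example}\label{sec:compare}

The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{Proof comparison}

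To apply \cite{XGL} here, write $A=X^TX$, take a QR factorization of $X\Pi$, and set their parameter $l$ equal to $k$. Their blocks $R_{11}$, $\widehat R$ and $\widetilde R$ then become $L_{11}^T$, $\widehat L^T$ and $L^T$. That argument is also elementary, and (\ref{eq:gap}) and (\ref{eq:floor}) are instances of the Weyl and interlacing inequalities on which it rests. The present proof saves the following steps.

\textbf{The second inverse:} After estimating the residual through $\widehat L^{-1}$ \cite[(13)--(14)]{XGL}, that argument estimates it again through $L_{11}^{-1}$ \cite[(15)--(16)]{XGL}. This takes a further norm conversion and a comparison of the column norms of the two inverses, which rests on the block formula for $\widehat L^{-1}$. Here the number $\mu$ serves both purposes, because the forms of $B$ and $M$ agree on $V_k$.

\textbf{The second constant:} The two estimates produce two constants, each defined as a product of four factors. They are bounded separately and carried through two chains of inequalities \cite[(9)--(10), (17)--(18)]{XGL}. They must then be replaced by a common bound to reach (\ref{eq:sv}). Here there is one constant, and the minimum in (\ref{eq:sv}) is just an upper bound for $\theta$.

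\textbf{The opposite inequalities:} There the lower bound in (\ref{eq:err}) and the upper bound in (\ref{eq:sv}) are additional appeals to interlacing. Here both are already contained in (\ref{eq:gap}).

\subsection{A worst-case example}

The last diagonal entry of $H^{-1}$ is known exactly. Using its value gives the optimal constant.

\begin{thm}\label{thm:sharp}
Fix $1\le k<n$ and $g>1$. Under (\ref{eq:tests}), the constant of Theorem~\ref{thm:main} satisfies $\tau\le(n-k)(gk+1)$. No smaller number makes (\ref{eq:err}) true for all factorizations that satisfy (\ref{eq:tests}).
\end{thm}

\begin{proof}
Since $\widehat L^{-1}e_{k+1}=e_{k+1}/\sqrt\alpha$, we have $\tr(H^{-1})\le(gk+1)/\alpha$. This gives the first claim.

For the second, let $0<\delta<1$ and put $m=n-k$, $c=\sqrt{g-\delta^2}$ and $q=1+kc^2$. Let $\mathbf 1_p$ be the vector of $p$ ones. Define $A$ by (\ref{eq:chol}) with $\Pi=I$ and
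\begin{gather*}
L_{11}=\frac1\delta I_k,\qquad
\ell=\frac c\delta\mathbf 1_k,\qquad
L_{21}=\frac{q}{kc\delta}\mathbf 1_{m-1}\mathbf 1_k^T,\\
S=(1-\delta)\mathbf 1_m\mathbf 1_m^T+\delta I_m .
\end{gather*}
Then $A$ is positive definite, because $L_{11}$ is nonsingular and $S$ is positive definite. We have $\alpha=\|S\|_{\max}=1$, and
\[
\widehat L^{-1}=\begin{pmatrix}\delta I_k&0\\-c\mathbf 1_k^T&1\end{pmatrix}
\]
has squared column norms $g,\dots,g,1$. So (\ref{eq:tests}) holds.

To bound $\lambda_{k+1}(A)$, set
\[
G=\begin{pmatrix}L_{11}&0\\ \ell^T&1\\ L_{21}&\mathbf 1_{m-1}\end{pmatrix},
\qquad
u=\begin{pmatrix}-c\delta\mathbf 1_k\\ q\end{pmatrix}.
\]
Then $Gu=(-c\mathbf 1_k^T,1,0,\dots,0)^T$, so $\|Gu\|_2^2=q$, while $\|u\|_2^2\ge q^2$. As $G$ has $k+1$ columns, $\sigma_{k+1}^2(G)\le1/q$. The matrix $A-GG^T$ vanishes outside its trailing block $\delta(I_m-\mathbf 1_m\mathbf 1_m^T)$, so its quadratic form is at most $\delta$ on unit vectors. By (\ref{eq:CF}), $\lambda_{k+1}(A)\le1/q+\delta$. Therefore
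\[
\frac{\|A-LL^T\|_2}{\lambda_{k+1}(A)}\ge\frac{(1-\delta)m}{1/q+\delta},
\]
and the right side tends to $(n-k)(gk+1)$ as $\delta\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The spectrum-revealing bounds follow from two facts. Discarding the Schur complement lowers each eigenvalue by at most $\tr(S)$, and both $\lambda_{k+1}(A)$ and $\sigma_k^2(L)$ are at least $1/\tr(H^{-1})$. The ratio of these two numbers is a valid $\tau$ for any pivots. Under the tests of Xiao and Gu, its worst case equals that of the true error ratio.

\end{document}
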